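\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}

\title{A Simple Proof of the 50\% Approximation\\ for Pricing a Cloud Server}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cloud resources are often sold at one price per unit of time, however long a job runs. Kash, Key, and Suksompong studied this practice for a single server in discrete time, where arrivals are independent and identically distributed and a job's value per time step is independent of its length. They proved that every list of length-dependent prices contains one that, used alone, obtains at least $50\%$ of the steady-state welfare of the list, and likewise for revenue or any fixed convex combination of the two. We give a short, self-contained proof of this theorem that needs no steady-state formula and no case analysis. In every time step the server starts free, works, or does both. This places the objective within a factor of two of the expression for Poisson arrivals, to which an averaging argument of Kamble applies. In the same model, the method also gives the exact worst-case ratio for any finite distribution of job lengths, and a random price that obtains in expectation half of both the welfare and the revenue of a given list.
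\end{abstract}

\section{Introduction}

A cloud provider that rents out a server can charge one hourly rate to everyone, or it can publish a table with a separate rate for each duration. The table can do better, since a long job blocks later arrivals and can be charged for doing so. The single rate is easier to explain and to use. How much does the provider give up by choosing it?

Kash, Key, and Suksompong~\cite{KKS} answered this question for a server in discrete time. In their model at most one job arrives per step, arrivals are independent and identically distributed, and a job's value per time step is independent of its length. Their main theorem says that for any table of prices, optimal or not, some price in the table obtains by itself at least half of what the table obtains. The objective may be welfare, revenue, or any convex combination of the two, and the value distribution is arbitrary.

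The original proof first derives closed formulas for the steady state. It then writes the approximation ratio as a function of $2n$ variables, where $n$ is the number of job lengths. A monotonicity argument with two cases eliminates half of the variables, and a second case distinction bounds the remaining rational function. We know of no other proof of the full statement.

In this paper, we prove the same theorem with one count and one average. Consider the events that the server is \emph{free at the start} of a step and that it \emph{works during} the step. At least one of them always occurs, so their probabilities add up to a number between $1$ and $2$. We apply the lower bound to each single price and the upper bound to the table, and a weighted sum connects the two. The whole argument is in Subsection~\ref{sec:main}, and it handles all of the objectives at once.

The argument has two further consequences in the same model. For any fixed job lengths and arrival probabilities, it gives the exact worst-case ratio over all value distributions and prices, which Kash et al.\ determined for two lengths. It also gives a random choice of price that obtains, in expectation, half of the welfare and half of the revenue of a given table at the same time.

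\subsection{Related work}

The closest work in technique is that of Kamble~\cite[Theorem~1]{Kamble}, who considered a single worker facing Poisson arrivals in continuous time. He showed that one hourly rate maximizes earnings when all job types share a distribution of hourly values. In his model the revenue rate is exactly the fraction that appears in our Lemma~\ref{lem:count}, and he bounds it by averaging with weights proportional to load. Our averaging step is the same as his. His theorem does not hold in discrete time, where a single price can be strictly worse than a table. What we add is the count showing that the discrete-time objective lies between his fraction and twice that fraction, and the observation that the theorem of Kash et al.\ follows. One identity in the count is an instance of Little's law~\cite{Little}, which we verify directly.

Kash et al.~\cite[Theorem~3.6]{KKS} also gave a short argument, following Feldman et al.~\cite{FGL}, that one price obtains half of the offline optimal welfare, even when lengths and values are correlated. That argument likewise accounts separately for the times when the server is occupied and unoccupied. It does not imply their main theorem, since it does not cover revenue and its price, which comes from a linear program, need not belong to the table.

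More broadly, simple policies for reusable resources have been studied under Poisson arrivals. Levi and Radovanovi\'c~\cite{LR} obtained half of the optimal revenue with an admission policy based on a linear program, for one resource with uniform requirements. Besbes et al.~\cite{BES} and Elmachtoub and Shi~\cite{ES} compared static with dynamic prices, where the static price in the latter work may depend on the customer class. For one item that is sold only once, D\"utting et al.~\cite{DFK} bounded the revenue gap between individual prices and a single price by $2-1/n$ for $n$ buyers with independent and identically distributed values.

\section{Preliminaries}

We use the one-server model of~\cite{KKS}. There are $n$ types of jobs, with positive integer lengths $a_1\le\dots\le a_n$. At each time step, independently of all other steps, a job of type $i$ arrives with probability $r_i>0$, and no job arrives with the remaining probability. Let
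\[
R=\sum_{i=1}^n r_i\le 1
\qquad\text{and}\qquad
S=\sum_{i=1}^n a_ir_i .
\]
A job has a value $v\ge0$ per time step, drawn independently of its type from an arbitrary distribution.

Jobs of type $i$ face a price $p_i\ge0$ per time step. Such a job is accepted if the server is free at the start of the step in which it arrives and $v\ge p_i$. Otherwise it is lost. The server works on an accepted job for $a_i$ steps, beginning with the step of arrival, and the job contributes $a_iv$ to welfare and $a_ip_i$ to revenue.

The amount of unfinished work at the start of a step is a finite Markov chain in which $0$ is reachable from every state, so it has a unique stationary distribution. All probabilities refer to this steady state, with time running over the integers. Let $c_w$ and $c_r$ be the expected welfare and revenue per time step, or equivalently their long-run averages. We count a job's contribution when it is accepted, which gives the same averages as counting it on completion.

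Fix $\lambda\in[0,1]$ and let $c=\lambda c_w+(1-\lambda)c_r$. We write $c(p_1,\dots,p_n)$ for the objective in the multi-price setting and $c(p)=c(p,\dots,p)$ for the objective of a single price. Define
\[
q(p)=\Pr[v\ge p]
\qquad\text{and}\qquad
g(p)=\E\bigl[(\lambda v+(1-\lambda)p)\,\mathbf 1\{v\ge p\}\bigr].
\]
Thus a job of type $i$ that finds the server free is accepted with probability $q(p_i)$ and contributes $a_ig(p_i)$ in expectation.\footnote{If $\lambda>0$ and $\E[v]=\infty$, then every pricing scheme has an infinite objective and the approximation guarantees are trivial. We therefore take $g$ to be finite.}

\section{One Server}

We begin in Subsection~\ref{sec:warmup} with an example that shows where the factor of two comes from. Subsection~\ref{sec:main} proves the main theorem and does not depend on the other subsections. Subsections~\ref{sec:tight} and~\ref{sec:extension} give the two further consequences.

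\subsection{Warm-Up: Short and Long Jobs}
\label{sec:warmup}

Our example is of the kind used for tightness in~\cite{KKS}. Let $m\ge2$ be an integer, and suppose that a job arrives at every step. Its length is $m^2$ with probability $1/m$ and $1$ otherwise. Its value per time step is $m$ with probability $1/m^2$ and $1$ otherwise.

At the single price $1$ the server works in every step, so $c_r(1)=1$. Now suppose that long jobs face the price $m$. A free server accepts a long job with probability $1/m^3$, and this job pays $m^3$ and blocks the next $m^2-1$ steps. Short jobs block no later step. The probability $\pi$ that the server starts a step free therefore satisfies $1-\pi=\pi(m^2-1)/m^3$, and $\pi\to1$ as $m\to\infty$. Adding the revenue from long and short jobs, we get
\[
c_r(m)=\pi+\pi\Bigl(1-\frac1m\Bigr)\frac1m\to1
\qquad\text{and}\qquad
c_r(1,m)=\pi+\pi\Bigl(1-\frac1m\Bigr)\to2 .
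\]
So neither price alone obtains more than half of the revenue in the limit.

At the low price the server always works but rarely starts a step free. At the high price it almost always starts free but rarely works. With two prices it does both in almost every step. We show next that this overlap is the only source of gain.

\subsection{General 50\% Approximation}
\label{sec:main}

Given prices $p_1,\dots,p_n$, let
\[
N=\sum_{i=1}^n a_ir_i\,g(p_i)
\qquad\text{and}\qquad
W=\sum_{i=1}^n a_ir_i\,q(p_i).
\]
These are the expected contribution and the expected amount of work accepted in a step that the server starts free.

\begin{lemma}
\label{lem:count}
For any prices $p_1,\dots,p_n$,
\[
\frac{N}{1+W}\;\le\; c(p_1,\dots,p_n)\;\le\;\frac{2N}{1+W}.
\]
\end{lemma}

\begin{proof}
Let $\pi$ be the probability that the server starts a step free. The arrival in that step is independent of the past, so $c(p_1,\dots,p_n)=\pi N$.

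The server works on a job of type $i$ in a given step exactly when it accepted one in that step or in one of the $a_i-1$ steps before. These events are disjoint and each has probability $\pi r_iq(p_i)$. Summing over $i$, the server works with probability $\pi W$.

In every step the server starts free, works, or does both. Hence $1\le\pi+\pi W\le2$, and multiplying by $N/(1+W)$ gives the claim.
\end{proof}

The main theorem now follows by averaging as in~\cite{Kamble}.

\begin{theorem}[Kash, Key, and Suksompong {\cite[Theorem~3.2]{KKS}}]
\label{thm:main}
Let $c$ be welfare, revenue, or any convex combination of the two. For any prices $p_1,\dots,p_n$,
\[
\max_{1\le i\le n}c(p_i)\;\ge\;\frac12\,c(p_1,\dots,p_n).
\]
\end{theorem}

\begin{proof}
Let $M=\max_i c(p_i)$. The lower bound of Lemma~\ref{lem:count}, applied with all prices equal to $p_i$, gives
\[
S\,g(p_i)\le M\bigl(1+S\,q(p_i)\bigr).
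\]
Averaging these inequalities with the weights $a_ir_i/S$, which sum to $1$, yields $N\le M(1+W)$. The upper bound of Lemma~\ref{lem:count} then gives $c(p_1,\dots,p_n)\le 2M$.
\end{proof}

\subsection{Tight bounds for specific parameters}
\label{sec:tight}

To sharpen the bound, we compute the overlap. The server both starts free and works exactly in the steps in which it accepts a job. Hence $\pi+\pi W=1+\pi\sum_i r_iq(p_i)$, and so
\begin{equation}
\label{eq:exact}
c(p_1,\dots,p_n)=\frac{N}{1+\sum_{i=1}^n(a_i-1)r_i\,q(p_i)} .
\end{equation}
This recovers the formulas of~\cite[Lemma~3.1]{KKS}. Using it in place of Lemma~\ref{lem:count} gives the best possible ratio for each distribution of job lengths.

\begin{theorem}
\label{thm:tight}
Fix the lengths $a_1\le\dots\le a_n$, the probabilities $r_1,\dots,r_n$, and $\lambda\in[0,1]$. Let $S_k=\sum_{i\le k}a_ir_i$ and $R_k=\sum_{i\le k}r_i$, and define
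\[
\rho=\min_{0\le k\le n}\ \frac{1+S_k-R_k}{1+(1-R/S)\,S_k}.
\]
For any value distribution and any prices, $\max_i c(p_i)\ge\rho\cdot c(p_1,\dots,p_n)$. No larger constant holds for all value distributions and prices, even if the single price may be chosen outside $\{p_1,\dots,p_n\}$.
\end{theorem}

Kash et al.\ proved this for $n=2$. For general $n$, they gave a lower bound in the form of a minimum over $\{0,1\}^n$. We observe that only $n+1$ of these points matter, and we extend their two-point value distribution to show that the bound is tight for every $n$. The details are in Appendix~\ref{app:tight}.

For instance, let $r_1=r_2=r_3=1/3$. The lengths $(2,3,6)$ give $\rho=44/49$ at $k=1$, and the lengths $(2,3,8)$ give $\rho=78/89$ at $k=2$. The lower bounds computed for these instances in~\cite{KKS} are therefore tight.

\subsection{Extension}
\label{sec:extension}

The price chosen in Theorem~\ref{thm:main} depends on the objective, but the averaging weights do not. We can thus serve both objectives with one random price, drawn once and then kept forever.

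\begin{theorem}
\label{thm:both}
Given prices $p_1,\dots,p_n$, draw an index $I$ with
\[
\Pr[I=i]=\frac{a_ir_i\bigl(1+S\,q(p_i)\bigr)}{S(1+W)} .
\]
Then $\E[c_w(p_I)]\ge\frac12c_w(p_1,\dots,p_n)$ and $\E[c_r(p_I)]\ge\frac12c_r(p_1,\dots,p_n)$.
\end{theorem}

\begin{proof}
The probabilities sum to $1$ and do not depend on $\lambda$. For every $\lambda$, Lemma~\ref{lem:count} gives
\[
\E[c(p_I)]\ge\sum_{i=1}^n\Pr[I=i]\cdot\frac{S\,g(p_i)}{1+S\,q(p_i)}=\frac{N}{1+W}\ge\frac12\,c(p_1,\dots,p_n).
\]
Take $\lambda=1$ and $\lambda=0$.
\end{proof}

Kash et al.\ noted that tossing a coin between the two objectives gives a simultaneous guarantee of $1/4$. Theorem~\ref{thm:both} raises this to $1/2$ when welfare and revenue are both compared with the same table of prices.

\section{Conclusion}

We have shown that the $50\%$ guarantee for a single price on one server follows from counting each time step once or twice and then averaging over job lengths. The steps counted twice are those in which a job is accepted, and they account for the whole gap between the discrete-time model and its Poisson counterpart. We close with two questions that continue directions raised in~\cite{KKS}.

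\begin{itemize}
\item Does a similar count give a tight guarantee when several servers share one stream of jobs?
\item What is the best simultaneous guarantee of a random single price when welfare is compared with the welfare-optimal table and revenue with the revenue-optimal table? Theorem~\ref{thm:both} does not cover this comparison.
\end{itemize}

\appendix

\section{Proof of Theorem~\ref{thm:tight}}
\label{app:tight}

Let $\theta=1-R/S\in[0,1)$ and $M=\max_ic(p_i)$. For a single price, \eqref{eq:exact} reads
\begin{equation}
\label{eq:single}
c(p)=\frac{S\,g(p)}{1+\theta S\,q(p)} .
\end{equation}
Averaging as in Theorem~\ref{thm:main} gives $N\le M(1+\theta W)$. By \eqref{eq:exact}, the guarantee follows once we show that
\[
\Phi(x)=1+\sum_{i=1}^n(a_i-1)r_ix_i-\rho\Bigl(1+\theta\sum_{i=1}^n a_ir_ix_i\Bigr)
\]
is nonnegative on $[0,1]^n$, since we may then take $x_i=q(p_i)$.

The function $\Phi$ is affine, and the coefficient of $x_i$ is $r_i\bigl((1-\rho\theta)a_i-1\bigr)$. The term $k=0$ in the definition of $\rho$ shows that $\rho\le1$, so $1-\rho\theta>0$. As the lengths are sorted, the negative coefficients are those with $i\le k$ for some $0\le k\le n$. Thus $\Phi$ is minimized by setting $x_i=1$ for $i\le k$ and $x_i=0$ for $i>k$. Its value there is $1+S_k-R_k-\rho(1+\theta S_k)$, which is nonnegative by the definition of $\rho$.

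We now prove tightness. Let $k$ attain the minimum defining $\rho$, and let $K=1+\theta S$. For small $\varepsilon>0$, put $\delta=(K-\lambda)\varepsilon\in[0,1)$. Let the value per time step be $1$ with probability $\varepsilon$ and $\delta$ otherwise. Then
\[
q(1)=g(1)=\varepsilon,\qquad q(\delta)=1,\qquad g(\delta)=\delta+\lambda\varepsilon(1-\delta)=(K-\lambda\delta)\varepsilon .
\]
By \eqref{eq:single}, both $c(1)/\varepsilon$ and $c(\delta)/\varepsilon$ tend to $S$ as $\varepsilon\to0$. No other single price beats both of these. Indeed, a price above $1$ accepts nothing, and any other price can be raised to $\delta$ or $1$ without changing $q$ or decreasing $g$.

In the multi-price setting, take $p_i=\delta$ for $i\le k$ and $p_i=1$ for $i>k$. By \eqref{eq:exact},
\[
\frac{c(p_1,\dots,p_n)}{\varepsilon}\;\longrightarrow\;\frac{KS_k+(S-S_k)}{1+S_k-R_k}=\frac{S(1+\theta S_k)}{1+S_k-R_k}=\frac S\rho .
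\]
Hence the ratio between the objective of the best single price and that of these prices tends to $\rho$. \qed

\end{document}
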